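# Factorial-Squared Input Cost of Reach-Avoid Backstepping for Integrator Chains with a Quadratic Safety Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how much actuation the input-constrained backstepping construction of Ding, Bhave and Deka needs at large relative degree $r$. The plant is a chain of $r$ integrators with safety function $1-y^2$ and target $\{|y|<a\}$. Let $\mathcal K$ be the set of states from which inputs $|u|\le1$ can maintain $|y|\le1$. For fixed $a<\theta<1$, the least input bound $U\ge1$ under which a backstepping reach-avoid set contains $\theta\mathcal K$ outside the target is $(r!)^2e^{O(r)}$, although unit inputs solve the task from all these states. The lower bound holds for all weights, all rates and every smooth first virtual controller. For $2a\le\theta\le1/2$ we prove the sharp trade-off $U^{1/r}\asymp\max\{1,\theta^2r^2\}$, provided that this controller is a polynomial of bounded degree or that $\theta\le1/\log r$. For $U=1$ and $a\le1/r$, the largest attainable $\theta$ lies between $c/(r\sqrt{\log r})$ and $C/r$.

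## I. Introduction

The guarantees of model predictive control (MPC) usually rest on a terminal set, and a larger terminal set permits a shorter horizon. For reach-avoid tasks, such sets can be described by Exponential Control Guidance-Barrier Functions (ECGBFs) [3]. Building on safe backstepping [4], Ding, Yuan and Deka [2] extend an ECGBF from a single integrator to any relative degree. Ding, Bhave and Deka [1] observe that the resulting controller is affine in the first virtual controller $k_1$. They use this to impose input limits in a sum-of-squares (SOS) program for $k_1$, and take the resulting reach-avoid set as the terminal set.

One might expect a richer $k_1$ and better weights to remove most of the conservatism of this construction. Existing work does not say whether they do. For instance, input-constrained safety filters for integrator chains of any order are given in [5], and the control authority demanded by a given set is characterized in [6]. Neither bounds the best achievable set in terms of the order. Classical peaking results [7] concern fast decay, whereas here the convergence rate may be arbitrarily small. Locally optimal backstepping [8], [9] reproduces a Riccati solution, but it chooses every intermediate virtual controller freely, which the recursion of [1] does not allow. We know of no earlier lower bound for this recursion.

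In this paper, we optimize over all of its design parameters for a chain of $r$ integrators. The contributions are as follows.

- We prove that covering a fixed multiple of the viability kernel requires an input bound of at least $(cr^2)^r$ for large $r$. This holds for every smooth $k_1$, and for every fixed safety function whose second derivative is negative somewhere in the covered output range outside the target.
- For the safety function $1-y^2$, we give explicit weights that attain $(Cr^2)^r$ with a linear $k_1$.
- For the same safety function and a target at most half as wide as the covered range, we determine how the cost falls as the covered set shrinks. The result is sharp when $k_1$ has bounded degree or the scale factor is at most $1/\log r$.
- With no extra actuation, weights derived from the Butterworth polynomial cover a multiple $c/(r\sqrt{\log r})$ of the kernel. For targets of half-width at most $1/r$, no design exceeds $C/r$.

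*Notations:* $D=d/dt$, and $[p]_t=(p(t),\dots,p^{(r-1)}(t))$, with $[p]=[p]_0$. The first unit vector is $\mathbf e$, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. Preliminary

For $r\ge3$, we consider the system
$$y^{(r)}=u,\qquad \mathbf x=(x_0,\dots,x_{r-1})=(y,\dots,y^{(r-1)})\in\mathbb R^r,\tag{1}$$
with safe set $\mathcal X_S=\{\psi(y)>0\}$ and target set $\mathcal X_T=\{|y|<a\}$, where $0<a<1$.

**Assumption 1.** The function $\psi$ is smooth, $\{\psi>0\}=(-1,1)$, and $\max\psi=1$.

**Definition 1.** (Design) A design consists of a smooth function $k:\mathbb R\to\mathbb R$, which is the $k_1$ of [1], weights $\mu_1,\dots,\mu_{r-1}>0$, and a rate $\lambda>0$, such that
$$\sigma(y):=\psi'(y)k(y)-\lambda\psi(y)\ge0\qquad\text{for }a\le|y|\le1.$$

The recursion of [1], [2] turns a design into virtual controllers $k_l$ and a controller $\hat u$. Put $z_l=(x_l-k_l)/\sqrt{2\mu_l}$, $g_1=\sqrt{2\mu_1}$, $g_l=\sqrt{\mu_l/\mu_{l-1}}$ for $2\le l\le r-1$, and $G=\sqrt{2\mu_{r-1}}$. The recursion then reads
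$$\begin{aligned}
\dot y&=k(y)+g_1z_1,\\
\dot z_1&=\tfrac12g_1\psi'(y)+\tfrac\lambda2z_1+g_2z_2,\\
\dot z_l&=-g_lz_{l-1}+\tfrac\lambda2z_l+g_{l+1}z_{l+1},\qquad 2\le l\le r-1,
\end{aligned}\tag{2}$$
where $g_rz_r$ stands for $(u-\hat u(\mathbf x))/G$. These equations define $z_1,\dots,z_{r-1}$ and $\hat u$ successively. The map $\mathbf x\mapsto\mathbf w=(y,\mathbf z)$ is a triangular diffeomorphism.

**Lemma 1.** (Theorem 2 in [2]) *The function $\Psi=\psi(y)-|\mathbf z|^2$ satisfies*
$$\dot\Psi=\lambda\Psi+\sigma(y)-2z_{r-1}(u-\hat u)/G.\tag{3}$$
*Hence $\hat u$ steers every state of $\mathcal X_{RA}=\{\Psi>0\}$ safely into $\mathcal X_T$.*

Two further properties follow from (2) by induction.

- **(P1)** For fixed $y$, $\hat u$ is a polynomial in $\mathbf z$ of degree at most $r$.
- **(P2)** If $\psi=1-y^2$, then $\mathbf w$ and $\hat u$ are linear combinations of $D^jy$ and $D^j(k(y))$, $0\le j<r$. The coefficients depend only on the weights and on $\lambda$.

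**Definition 2.** (Coverage) The viability kernel $\mathcal K$ is the set of states from which some input with $|u|\le1$ maintains $|y(t)|\le1$ for all $t\ge0$. A design *covers* $\theta\in(0,1)$ if $\theta\mathcal K\setminus\mathcal X_T\subseteq\mathcal X_{RA}$. It has *input bound* $U$ if $|\hat u|\le U$ on $\mathcal X_{RA}\setminus\mathcal X_T$.

**Problem 1.** Determine $U_r(\theta)$, the infimum of all $U\ge1$ such that some design covers $\theta$ with input bound $U$.

The program of [1] constrains $\hat u$ on all of $\overline{\mathcal X_S\setminus\mathcal X_T}$. Our lower bounds therefore apply to its zero-slack solutions on any state domain containing $\mathcal X_{RA}$. Our constructions bound $\hat u$ on $\mathcal X_{RA}$, which is where a terminal controller is used.

We use the following classical inequalities [10], [11]. Let $p$ be a real polynomial of degree at most $n$ with $|p|\le1$ on $[-1,1]$.

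- (Bernstein) $|p'(0)|\le n$.
- (V. Markov) $|p^{(j)}|\le n^{2j}/j!$ on $[-1,1]$.
- (Growth bound) $|p(\zeta)|\le(|\zeta|+|\zeta^2-1|^{1/2})^n$ for $\zeta\in\mathbb C$.

A multivariate polynomial of degree $n$ that is bounded by $1$ on the unit ball has gradient at most $n^2$ there (Kellogg). A trigonometric polynomial $\Phi$ of degree $n$ satisfies $\|\Phi'\|_{L^1}\le n\|\Phi\|_{L^1}$ (Zygmund).

The set $\mathcal K$ is convex and symmetric. The next lemma, proved in Appendix A, gives the other facts we need. Part (b) is a crude Landau–Kolmogorov inequality; see [12].

**Lemma 2.** *(a) If $p$ is a polynomial of degree less than $r$ and $|p|\le1$ on $[0,20r]$, then $[p]\in\mathcal K$.*

*(b) If $|y|\le1$ and $|y^{(r)}|\le1$ on $[0,\infty)$, then $|y^{(j)}|\le2(6r)^j/j!$ on $[0,\infty)$ for $0\le j\le r$.*

For $\theta<1$, unit inputs solve the reach-avoid task from every state of $\theta\mathcal K$. To see this, multiply a trajectory with $|y|,|u|\le\theta$ by a slowly varying cutoff and use (b). Thus $U_r(\theta)$ measures a cost of the construction, not of the task.

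## III. Input Cost of Reach-Avoid Backstepping

Section III-A proves lower bounds by comparing closed-loop trajectories with each other. Section III-B matches these bounds with linear $k$.

### A. Lower Bounds for Nonlinear Virtual Controllers

Under a bounded input, the output follows its Taylor polynomial for a definite time. During that time, the boundedness of $\mathbf z$ limits both $\sigma$ and $\lambda$.

**Lemma 3.** *Let a design cover $\theta$, and let $I\subseteq[a,\theta]$ be a compact interval. Suppose $|\hat u|\le\omega^r$ on $\mathcal X_{RA}\cap\{y\in I\}$, where $\omega\ge1$. Set*
$$T=\frac{r}{e^2\omega},\qquad\eta=e^{-r}.$$
*Let $p$ be a polynomial of degree less than $r$ whose values on $[0,20r]$ lie in $I$, farther than $\eta$ from its endpoints. Then the closed-loop trajectory from $[p]$ stays in $\mathcal X_{RA}\cap\{y\in I\}$ on $[0,T]$, and*
$$\int_0^T|\dot y-\dot p|\,dt\le\eta,\qquad\int_0^T\sigma(y)\,dt\le1.\tag{4}$$
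*If $y,\tilde y$ are two such outputs obtained from constant polynomials, then*
$$\lambda\int_0^T\Gamma(y,\tilde y)\,dt\le4+2\eta\max_I|\psi'|,\tag{5}$$
*where*
$$\Gamma(y,\tilde y)=\frac{\big(\psi'(y)\sqrt{\psi(\tilde y)}-\psi'(\tilde y)\sqrt{\psi(y)}\big)^2}{\psi'(y)\psi'(\tilde y)}.$$

*Proof.* By Lemma 2(a), $[p]\in\theta\mathcal K\setminus\mathcal X_T$. While $y\in I$, the function $\Psi$ increases by (3), so the state stays in the bounded set $\mathcal X_{RA}$. For $t\le T$, Taylor's formula then gives $\int_0^t|\dot y-\dot p|\le(\omega T)^r/r!\le\eta$. Hence $y$ cannot reach an endpoint of $I$. Integrating (3) gives the second bound in (4).

Definition 1 forces $\psi'\ne0$ on $[a,1)$, and therefore $\psi'<0$ there. The skew-symmetric terms of (2) cancel in
$$\frac d{dt}\langle\mathbf z,\tilde{\mathbf z}\rangle=\lambda\langle\mathbf z,\tilde{\mathbf z}\rangle+\tfrac12\psi'(y)\big(\dot{\tilde y}-k(\tilde y)\big)+\tfrac12\psi'(\tilde y)\big(\dot y-k(y)\big).$$
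Put $\varrho=\psi'(y)/\psi'(\tilde y)>0$. Since $\sigma\ge0$, we have $\psi'(y)k(\tilde y)\ge\lambda\varrho\psi(\tilde y)$ and $\psi'(\tilde y)k(y)\ge\lambda\psi(y)/\varrho$. Also $|\langle\mathbf z,\tilde{\mathbf z}\rangle|\le\sqrt{\psi(y)\psi(\tilde y)}\le1$. Thus
$$\frac d{dt}\langle\mathbf z,\tilde{\mathbf z}\rangle\le-\frac\lambda2\Gamma(y,\tilde y)+\frac12\max_I|\psi'|\,\big(|\dot y|+|\dot{\tilde y}|\big).$$
Integrating and using (4) gives (5). ∎

Trajectories from $\mathcal K$ can make about $\sqrt{rT}$ independent excursions during $[0,T]$. We now show that (2) supports only a bounded number of them. The proof adapts to the nonlinear closed loop the classical random-sign argument that a cube is far from every ellipsoid.

**Theorem 1.** *Fix $a<\theta<1$ and $\psi$ satisfying Assumption 1, with $\psi''(y_0)<0$ for some $y_0\in(a,\theta)$. There are $c>0$ and $r_0$, depending only on these data, such that for $r\ge r_0$, every design that covers $\theta$ with input bound $U\ge1$ satisfies*
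$$U\ge(cr^2)^r.$$

*Proof.* Constants in this proof may depend on the fixed data, and $r$ is large. Put $\gamma=-\psi''(y_0)$. Choose $\delta>0$ so that $I=[y_0-2\delta,y_0+2\delta]$ lies in $(a,\theta)$ and $|\psi''+\gamma|\le\gamma/60$ on $I$. We use Lemma 3 with $\omega=U^{1/r}$.

On $I$, the function $|\psi'|/\sqrt\psi$ is strictly increasing. Hence $\Gamma\ge c$ near $(y_0-\delta,y_0+\delta)$. By (5), (4) and $k=(\lambda\psi+\sigma)/\psi'$, we obtain
$$\lambda T\le C,\qquad\int_0^T|k(y)|\,dt\le C\tag{6}$$
for every trajectory of Lemma 3.

Let $n=\lfloor r/2\rfloor$ and $t=10r(1-\cos\varphi)$. For $1\le j\le n$, put $\varphi_j=(2j-1)\pi/(2n)$. The Hermite–Fejér polynomials are
$$h_j(t)=\Phi(\varphi-\varphi_j)+\Phi(\varphi+\varphi_j),\qquad\Phi(\varphi)=\Big(\frac{\sin n\varphi}{2n\sin(\varphi/2)}\Big)^2.$$
They have degree at most $2n-1<r$ in $t$. On $[0,20r]$ they are nonnegative and sum to $1$. Moreover, $h_j(t_j)=1$ at $t_j=10r(1-\cos\varphi_j)\le Cj^2/r$. Since $\|\Phi\|_{L^1}=\pi/n$, Zygmund's inequality gives $\int_0^{20r}|\dot h_j|\le2\pi$.

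Choose $\alpha\in\{-1,1\}^n$ uniformly at random. Let $(y,\mathbf z)$ be the closed-loop trajectory from $[p]$, where $p=y_0+\delta\sum_j\alpha_jh_j$. Define
$$\mathbf Z_j=\mathbb E[\alpha_j\mathbf z],\qquad Y_j=\mathbb E[\alpha_jy],\qquad H_j=\mathbb E[\alpha_j\psi'(y)].$$
Bessel's inequality gives $\sum_j|\mathbf Z_j(t)|^2\le1$ on $[0,T]$. Multiplying (2) by $\alpha_j$ and averaging yields
$$\frac d{dt}|\mathbf Z_j|^2=\lambda|\mathbf Z_j|^2+H_j\dot Y_j-H_j\,\mathbb E[\alpha_jk(y)].\tag{7}$$

Pair each $\alpha$ with the vector whose $j$th sign is reversed. By (4) and the mean value theorem,
$$H_j=\delta h_jq_j+O(\eta),\qquad|q_j(t)+\gamma|\le\gamma/60,\qquad\int_0^T|\dot Y_j-\delta\dot h_j|\,dt\le\eta.$$
In particular, $\sum_j|H_j|\le C$. If $t_j\le T$ and $h_j(0)\le1/2$, then
$$\int_0^{t_j}H_j\dot Y_j\,dt\le\gamma\delta^2\Big(-\frac{1-h_j(0)^2}2+\frac{2\pi}{60}\Big)+C\eta\le-\frac{\gamma\delta^2}5.$$

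Let $N$ be the number of nodes $t_j\le T$. At most one index has $h_j(0)>1/2$. For each of the other nodes, integrate (7) over $[0,t_j]$ and use $|\mathbf Z_j(t_j)|^2\ge0$. Summing and applying (6), we get
$$(N-1)\frac{\gamma\delta^2}5\le1+\lambda T+C\,\mathbb E\int_0^T|k(y)|\,dt\le C.$$
Hence $N\le C<n$, and $T<t_{N+1}\le C/r$. This means $\omega\ge cr^2$. ∎

The dependence on $\theta$ needs a different argument. The closed loop must contract volumes at a rate of order $r$, while the damping supplied by $k$ is at most of order $1/(\theta^2T)$.

**Theorem 2.** *Let $\psi=1-y^2$ and $2a\le\theta<1$. Suppose a design covers $\theta$ with input bound $U\ge1$. Put $d=\min\{\deg k,r\}$ if $k$ is a polynomial, and $d=r$ otherwise. Then*
$$U^{1/r}\ge\frac{c\,r^2}{\theta^{-2}+\log^2d}.$$

*Proof.* Since $k$ changes sign, $d\ge1$. By decreasing $c$, we may assume that $r$ is large and $\theta\ge1/r$. We use Lemma 3 with $I=[\theta/2,0.9\theta]$ and $\omega=U^{1/r}$.

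*Step 1: a point where $k'$ is small.* Take the constant polynomials $0.6\theta$ and $0.8\theta$. Along their trajectories, $\Gamma\ge\psi(y)(\tilde y-y)^2/(y\tilde y)\ge c$, so $\lambda T\le C$. By (4), there are points $y_1,y_2$ within $\eta$ of $0.6\theta,0.8\theta$ with $\sigma(y_i)\le1/T$. Hence $|k(y_i)|\le C/(\theta T)$. The mean value theorem gives $y_0\in[0.55\theta,0.85\theta]$ with
$$k'(y_0)=\frac{k(y_2)-k(y_1)}{y_2-y_1}.\tag{8}$$
Therefore $\kappa:=\lambda/2-k'(y_0)$ satisfies $|\kappa|\le C/(\theta^2T)$.

*Step 2: linearization.* Let $\mathbf W$ and $\mathbf F$ be the derivatives of $\mathbf w$ and $\hat u$ at the rest state $y_0\mathbf e$. The differential of $D^j(k(y))$ at this state is $k'(y_0)\,dx_j$. By (P2), $\mathbf W$ and $\mathbf F$ are thus the coordinates and the controller that (2) assigns to the linear function $k'(y_0)y$. Under $u=\mathbf F\mathbf x$, the vector $\mathbf v=\mathbf W\mathbf x$ has first component $v_0=y$ and obeys
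$$\dot{\mathbf v}=\mathbf M\mathbf v,\qquad\mathbf M=\mathbf J+\tfrac\lambda2\mathbf I-\kappa\mathbf e\mathbf e^\top,\tag{9}$$
where $\mathbf J$ is skew-symmetric and tridiagonal with superdiagonal $g_1,\dots,g_{r-1}$. We claim that
$$|\mathbf W\mathbf x|\le40d/\theta\quad(\mathbf x\in\mathcal K),\qquad|\mathbf F\mathbf x|\le Cr^3\omega^r|\mathbf W\mathbf x|\quad(\mathbf x\in\mathbb R^r).\tag{10}$$

At rest states, $\mathbf w$ and $\hat u$ are linear in $(y,k(y))$. By (8), $\mathbf W\mathbf e$ and $\mathbf F\mathbf e$ equal their difference quotients between $y_1\mathbf e$ and $y_2\mathbf e$. Both states lie in $\mathcal X_{RA}$, so $|\mathbf W\mathbf e|\le20/\theta$ and $|\mathbf F\mathbf e|\le20\omega^r/\theta$.

Write $\mathbf x=x_0\mathbf e+\mathbf x'$. If $\mathbf x\in\mathcal K$, then $\mathbf x'\in2\mathcal K$, and $y_0\mathbf e+s\mathbf x'\in\theta\mathcal K\setminus\mathcal X_T$ for $|s|\le\theta/20$. On this segment $|\mathbf w|\le1$, and by (P2), $\mathbf w$ is a polynomial in $s$ of degree at most $d$. Bernstein's inequality gives $|\mathbf W\mathbf x'|\le20d/\theta$, which proves the first claim.

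For the second, apply (P1) and Kellogg's inequality on the ball $|\mathbf z|^2\le\psi(y_0)$, whose radius exceeds $1/2$. This gives $|\mathbf F\mathbf x'|\le2r^2\omega^r|\mathbf W\mathbf x'|$. The claim follows because $|x_0|\le|\mathbf W\mathbf x|$ and $\theta\ge1/r$.

*Step 3: rapidly decaying polynomials.* Let $m=\lceil\log(40d/\theta)\rceil+m_0$, where $m_0$ is a large absolute integer. Then $m=O(\log r)$. Put
$$q=\lfloor r/(8m)\rfloor,\qquad h=\frac{21r}{(2q+1)^2},\qquad t_1=500h\le\frac{Cm^2}r.$$
Suppose, for a contradiction, that $rT\ge L(\theta^{-2}+m^2)$ with a large absolute constant $L$. Then
$$t_1\le T\le r,\qquad|\kappa|t_1\le m^2/4.\tag{11}$$

With $t=21r\sin^2\varphi$, the function
$$f(t)=\frac{\sin((2q+1)\varphi)}{(2q+1)\sin\varphi}$$
is a polynomial of degree $q$ in $t$. It satisfies $f\ge2/\pi>1/2$ on $[0,h]$ and $f^2\le h/t$ on $(0,21r]$.

Consider the $m$-dimensional space of polynomials $b=Qf^{4m}$ with $\deg Q<m$. All of them have degree less than $r$. Normalize $\max_{[0,h]}|b|=1$. Then $|Q|\le16^m$ on $[0,h]$, and the growth bound gives
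$$|b(t)|\le16^m(4t/h)^m(h/t)^{2m}\le e^{-2m}\qquad(t_1\le t\le21r).$$
By Lemma 2(a) and (10), the vector $\mathbf v_1=\mathbf W[b]_{t_1}$ has norm at most $e^{-m}$.

*Step 4: volume growth in backward time.* Let $\mathbf v(t)=e^{(t-t_1)\mathbf M}\mathbf v_1$ for $0\le t\le t_1$. From
$$\frac d{dt}|\mathbf v|^2=\lambda|\mathbf v|^2-2\kappa v_0^2\tag{12}$$
we get $|\mathbf v(t)|\le e^{\max\{\kappa,0\}t_1}|\mathbf v_1|$. Since $[v_0]_{t_1}=[b]_{t_1}$, Taylor's formula, (10) and (11) give
$$|v_0(t)-b(t)|\le Cr^3e^{m^2/4}\eta\le1/2.$$
Hence $|\mathbf v(t_*)|\ge1/2$ for some $t_*\in[0,h]$. This is impossible if $\kappa\le0$, so $\kappa>0$. Now (12) and the choice of $m_0$ give
$$|\mathbf v(0)|\ge\tfrac12e^{-\lambda T/2}\ge e^{-m/2}\ge e^{m/2}|\mathbf v_1|.$$

Thus $e^{-t_1\mathbf M}$ stretches every vector of an $m$-dimensional subspace by at least $e^{m/2}$. It multiplies $m$-dimensional volume in that subspace by at least $e^{m^2/2}$. The logarithmic growth rate of this volume is the trace of $-\mathbf M$ compressed to the moving subspace, which is at most $\kappa$ by (9). Therefore $\kappa t_1\ge m^2/2$, contradicting (11).

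We conclude that $r^2/(e^2\omega)=rT<L(\theta^{-2}+m^2)\le C(\theta^{-2}+\log^2d)$. ∎

Both proofs use the bound on $\hat u$ only for $y\in I$. This lets us extend them to other controllers for the same certificate, such as one computed by a quadratic program, when the certified states are viable. The proof is in Appendix B.

**Corollary 1.** *Let $\psi=1-y^2$, $2a\le\theta<1$ and $U\ge1$, and let a design cover $\theta$. Suppose that at every state of $\mathcal X_{RA}\setminus\mathcal X_T$:*

*(i) some $|u|\le U$ gives $\dot\Psi\ge\lambda\Psi$;*

*(ii) some input signal bounded by $U$ maintains $|y|\le1$ for all time.*

*Then the lower bounds of Theorems 1 and 2 hold for $U$, with different constants.*

### B. Construction of Matching Designs

From now on $\psi=1-y^2$. We call the choice $k=-\kappa y$, $\kappa\ge0$, $\lambda=0$, together with positive weights, a *template*. For a template, $\mathbf w$ is linear in $\mathbf x$ and the closed loop is $\dot{\mathbf w}=(\mathbf J-\kappa\mathbf e\mathbf e^\top)\mathbf w$.

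Suppose a template satisfies
$$\sup_{\theta\mathcal K}|\mathbf w|<1,\qquad\sup_{|\mathbf w|\le1}|\hat u|<U.\tag{13}$$
Increase $\kappa$ slightly if it is zero, and choose a small $\lambda\in(0,2\kappa a^2]$. This gives a design. Since $\mathcal K$ is bounded, (13) persists by continuity, so the design covers $\theta$ with input bound $U$.

The next lemma shows that templates realize a whole family of linear-quadratic value functions. Its ingredients are classical: spectral factorization [13], quadratic differential forms [14], and the Schwarz tridiagonal form [15]. In circuit terms it is Darlington's ladder synthesis [16]. The use of a Cholesky factor to tune backstepping comes from [8].

**Lemma 4.** *Let $B$ be a real polynomial of degree $r$ with leading coefficient $\beta>0$ and no zeros in the open left half-plane. Let $A$ be the Hurwitz polynomial with leading coefficient $\beta$ and $A(s)A(-s)=1+B(s)B(-s)$. There is a positive definite quadratic form $V$ such that, along (1),*
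$$\dot V=(A(D)y)^2-(B(D)y)^2-y^2.\tag{14}$$
*Moreover, some template has $|\mathbf w|^2=2\kappa V$, closed loop $(A+B)(D)y=0$, and*
$$2\kappa=\frac1{2\pi}\int_{\mathbb R}\log\big(1+|B(i\xi)|^{-2}\big)\,d\xi.\tag{15}$$

*Proof.* The polynomial $A(s)A(s')-B(s)B(s')-1$ is divisible by $s+s'$. Write the quotient as $\sum_{i,j<r}V_{ij}s^is'^j$, and set $V=\sum V_{ij}x_ix_j$. Then (14) holds. Let $y^*$ solve $A(D)y^*=0$ with $[y^*]=\mathbf x$. Integrating (14) gives
$$V(\mathbf x)=\int_0^\infty\big((y^*)^2+(B(D)y^*)^2\big)\,dt,$$
so $V$ is positive definite.

By Cholesky factorization, there are coordinates $w_0=y,w_1,\dots,w_{r-1}$ and $\kappa>0$ with $2\kappa V=|\mathbf w|^2$. Here $w_l$ is a combination of $x_0,\dots,x_l$ with a positive coefficient on $x_l$.

Apply the feedback defined by $(A+B)(D)y=0$, and write $\dot{\mathbf w}=\mathbf M\mathbf w$. The matrix $\mathbf M$ has a positive superdiagonal and vanishes above it. By (14), $\dot V=-y^2$, so $\mathbf M+\mathbf M^\top=-2\kappa\mathbf e\mathbf e^\top$. Hence $\mathbf M=\mathbf J-\kappa\mathbf e\mathbf e^\top$, which is the template with $2\mu_l=(g_1\cdots g_l)^2$.

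The characteristic polynomial of $\mathbf M$ is $(A+B)/(2\beta)$. Comparing traces gives
$$2\kappa=\sum_{A(s)=0}|\mathrm{Re}\,s|-\sum_{B(s)=0}|\mathrm{Re}\,s|.$$
Formula (15) follows from the principal value $\int_{\mathbb R}\log(|i\xi-s|^2/\xi^2)\,d\xi=2\pi|\mathrm{Re}\,s|$. ∎

**Theorem 3.** *Let $\psi=1-y^2$, $r\ge3$ and $0<a<1$. There are designs with linear $k$ that cover*

*(i) any given $\theta<1$, with input bound $\big(1600r^2/(1-\theta^2)\big)^r$;*

*(ii) any given $\theta\le1/2$, with input bound $\big(C\max\{1,\theta^2r^2\}\big)^r$;*

*(iii) $\theta=c/(r\sqrt{\log r})$, with input bound $1$.*

*Proof.* In each case we verify (13).

(i) Put $L=28/\sqrt{1-\theta^2}$ and choose
$$\kappa=0,\qquad g_1=Lr^{3/2},\qquad g_2=\dots=g_{r-1}=\Omega:=L^2r^2.$$
With $z_0:=g_1y/\Omega$, system (2) gives $z_1=\dot y/g_1$ and $z_{l+1}=\dot z_l/\Omega+z_{l-1}$. Thus
$$z_l=f_l(D/\Omega)z_1+f_{l-1}(D/\Omega)z_0,$$
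where $f_0=0$, $f_1=1$ and $f_{l+1}=sf_l+f_{l-1}$. By induction, the coefficients of $f_l$ are nonnegative and at most those of $(1+s)^l$. The coefficient of $s^j$ is therefore at most $r^j$. On $\mathcal K$, Lemma 2(b) gives
$$|z_l|\le\Big(\frac{12r}{g_1}+\frac{2g_1}\Omega\Big)\sum_{j\ge0}\Big(\frac{6r^2}\Omega\Big)^j\le\frac{28}{L\sqrt r}.$$
Hence $|\mathbf w|^2\le\theta^2(2-\theta^2)<1$ on $\theta\mathcal K$. Finally, $\hat u=\mathbf e^\top\mathbf J^r\mathbf w$ and $\|\mathbf J\|\le2\Omega=1568r^2/(1-\theta^2)$.

(ii) Put $C_0=4e^7$ and $\theta_0=(13C_0)^{-1/2}$. For $\theta\ge\theta_0$, use (i). Otherwise let $n=\min\{r,\lfloor\theta_0/\theta\rfloor\}$ and $\rho=r/n$. Apply Lemma 4 to
$$B(s)=\Big(\frac s{C_0\rho}\Big)^n\Big(\frac s{\rho^2}-1\Big)^{r-n}.\tag{16}$$
We have $|B(i\xi)|\ge|\xi/(C_0\rho)|^n$ and $\int_{\mathbb R}\log(1+\xi^{-2n})\,d\xi=2\pi/\sin(\pi/2n)\le2\pi n$. So (15) gives $2\kappa\le C_0r$. Appendix C shows that
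$$\sup_{\mathcal K}V\le12n^2/r,\qquad\sup_{|\mathbf w|\le1}|\hat u|\le4(48C_0\rho^2)^r.\tag{17}$$
Thus $|\mathbf w|^2\le12C_0n^2\theta^2\le12/13$ on $\theta\mathcal K$. The input bound follows from $\rho^2\le C\max\{1,\theta^2r^2\}$.

(iii) Take $B=s^r$, so that $A$ is the Butterworth polynomial and $2\kappa=1/\sin(\pi/2r)\le r$. Write $A(D)y=u-u^*(\mathbf x)$. Then $\hat u=u^*/2$.

Comparing the coefficients of $u$ in (14) gives $-u^*=\sum_jV_{r-1,j}x_j$. In particular, $V_{r-1,r-1}$ is the coefficient of $s^{r-1}$ in $A$, which equals $2\kappa$. By Cauchy–Schwarz, $(u^*)^2\le2\kappa V=|\mathbf w|^2$. So $|\hat u|\le1/2$ when $|\mathbf w|\le1$.

Appendix D shows that $V\le Cr\log r$ on $\mathcal K$. Hence $|\mathbf w|\le Cr\sqrt{\log r}$ there. ∎

Combining Theorems 1–3 answers Problem 1 in the following regimes.

**Corollary 2.** *Let $\psi=1-y^2$.*

*(a) For fixed $a<\theta<1$, $U_r(\theta)=(r!)^2e^{O(r)}$ as $r\to\infty$.*

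*(b) For $2a\le\theta\le\min\{1/2,1/\log r\}$,*
$$U_r(\theta)^{1/r}\asymp\max\{1,\theta^2r^2\}.$$
*If $k$ is restricted to polynomials of degree at most $d_0\ge1$, this holds for all $2a\le\theta\le1/2$, with constants depending on $d_0$.*

*(c) For $a\le1/r$, the supremum of the $\theta$ covered with input bound $1$ lies between $c/(r\sqrt{\log r})$ and $C/r$.*

**Remark 1.** In regimes (a) and (b), raising the SOS degree of $k$ above one improves $U^{1/r}$ by at most a constant factor. The results concern the terminal set. A longer prediction horizon can still enlarge the feasible set of the MPC problem.

## IV. Examples

We work out the template of Theorem 3(iii) for two common plants. No optimization is needed, and a small $\lambda>0$ turns each template into a design.

**Example 1.** For jerk control, $r=3$ and $A=s^3+2s^2+2s+1$. Lemma 4 gives $k=-y$, $\mu_1=1/4$ and $\mu_2=1/8$, so
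$$\Psi=1-y^2-2(\dot y+y)^2-4\big(\ddot y+\dot y+\tfrac y2\big)^2,\qquad\hat u=-\big(\ddot y+\dot y+\tfrac y2\big).$$
Direct differentiation gives $\dot\Psi=2y^2$. The last square in $\Psi$ shows that $|\hat u|<1/2$ on $\{\Psi>0\}$.

**Example 2.** For snap control, $r=4$, and the template is
$$\kappa^2=1+\frac1{\sqrt2},\qquad(\mu_1,\mu_2,\mu_3)=\Big(\frac{\sqrt2}4,\ \frac{\sqrt2-1}4,\ \frac{2-\sqrt2}8\Big).$$
Its controller is $\hat u=-(\kappa x_3+\kappa^2x_2+\kappa x_1+x_0/2)$, again bounded by $1/2$ on $\{\Psi>0\}$.

## V. Conclusion

For integrator chains with safety function $1-y^2$, reach-avoid backstepping needs an input bound of $(r!)^2e^{O(r)}$ to cover a fixed multiple $\theta>a$ of the viability kernel. Shrinking the covered set by a factor of order $r\sqrt{\log r}$ removes the extra cost entirely. The bounds describe growth in $r$, and their constants are not optimized for small $r$.

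Three questions remain open: the factor $\sqrt{\log r}$ in Corollary 2(c), the exact dependence on $\theta>1/\log r$ for unrestricted $k$, and the effect of letting the safety function vary with $r$.

## Appendix

### A. Proof of Lemma 2

(a) Let $S$ be a sum of $r$ independent uniform variables on $[0,20]$, and put $\chi(t)=\Pr(S>t)$. Then $\chi=1-O(t^r)$ at $0$, and $\chi=0$ beyond $20r$. The derivative $\chi^{(r-1)}$ is Lipschitz, and $|\chi^{(j)}|\le10^{-j}$ for $j\le r$.

By the growth bound, $|p|\le5^r$ at complex points within distance $10r$ of $[0,20r]$. Cauchy's estimate gives $|p^{(j)}|\le5^r10^{-j}$ on that interval. By Leibniz's rule, $|(p\chi)^{(r)}|\le2^r5^r10^{-r}=1$. Thus $p\chi$ is an admissible trajectory from $[p]$.

(b) The Taylor polynomial of degree $r-1$ at $t$ is bounded by $2$ on $[t,t+r/e]$, because $(r/e)^r\le r!$. Markov's inequality gives $|y^{(j)}(t)|\le2(2er)^j/j!$ for $j<r$. The case $j=r$ is immediate. ∎

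### B. Proof of Corollary 1

We may assume $U^{1/r}\le r^2$ and $\theta\ge1/r$, since otherwise the bounds are immediate. Hypothesis (ii), time scaling and Lemma 2(b) give $|x_j|\le2e^{6r}U^{j/r}$ on $\mathcal X_{RA}\setminus\mathcal X_T$. In particular, $|x_1|,|x_2|\le C^r$ and $|x_{r-1}|\le C^rU$.

Fix $y\in I=[\theta/2,0.9\theta]$ and put $R=\sqrt{\psi(y)}\ge0.4$. We evaluate these bounds on the ball $|\mathbf z|<R$.

- At $\mathbf z=0$ we get $|k(y)|\le C^r$. Since $\lambda\psi+\sigma=-2yk$, also $\lambda,\sigma(y)\le C^r$.
- Varying $z_{r-1}$ gives $G\le C^rU$.
- Varying $z_1$ gives $g_1|k'(y)+\lambda/2|\le C^r$, because this is $|\partial x_2/\partial z_1|$.

The states $[y\pm(\theta/10)\sin t]$ are covered, so $g_1\ge\theta/10$. Hence $|k'(y)|\le C^r$.

By (2), the controller has the form
$$\hat u=\hat u_0(y,z_1,\dots,z_{r-2})+\big(k'(y)+(r-1)\lambda/2\big)Gz_{r-1}.$$
Apply hypothesis (i) and (3) at $z_{r-1}=\pm R/2$. This gives $|\hat u_0|\le C^rU$ whenever $|(z_1,\dots,z_{r-2})|\le R/2$. By (P1) and the growth bound on lines through the origin, the estimate extends to radius $R$ at the cost of a factor $4^r$.

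Thus $|\hat u|\le C^rU$ on $\mathcal X_{RA}\cap\{y\in I\}$. Both lower-bound proofs now apply with $\omega=CU^{1/r}$, taking $y_0=0.7\theta$ and $\delta\le\theta/10$ in Theorem 1. ∎

### C. Additional details for the proof of Theorem 3(ii)

*The bound on $V$ in (17).* Let $S$ be a sum of independent uniform variables, $n$ of them on $[0,2/\rho]$ and $r-n$ on $[0,4/\rho^2]$. Then $S\le\Delta:=6n^2/r$. Let $\chi$ be the convolution of the indicator of $[-\Delta,0]$ with the law of $S$. For $t\ge0$ we have $\chi(t)=\Pr(S\ge t)$. So $0\le\chi\le1$, $\chi=1-O(t^r)$ at $0$, and $\chi=0$ beyond $\Delta$.

Write $\operatorname{sinc}x=\sin x/x$, and note that
$$(1+x^2)\operatorname{sinc}^2(2x)=(\operatorname{sinc}^2x+\sin^2x)\cos^2x\le1.$$
For real $\xi$ and complex $\zeta$ with $|\zeta|=\rho$, formula (16) therefore gives
$$|B(i\xi+\zeta)|\,\big|\operatorname{sinc}(\xi/\rho)\big|^n\,\big|\operatorname{sinc}(2\xi/\rho^2)\big|^{r-n}\le\Big(\frac2{C_0}\Big)^n\Big(1+\frac1\rho\Big)^r\le\Big(\frac{2e}{C_0}\Big)^n.$$
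Plancherel's theorem and Cauchy's estimate in $\zeta$ imply
$$\big\|B^{(j)}(D)\chi/j!\big\|_{L^2}\le\rho^{-j}(2e/C_0)^n\sqrt\Delta.$$

Let $y$ be a trajectory from $\mathbf x\in\mathcal K$ with $|y|,|u|\le1$. Leibniz's rule reads $B(D)(y\chi)=\sum_jy^{(j)}B^{(j)}(D)\chi/j!$. With Lemma 2(b), it gives
$$\|B(D)(y\chi)\|_{L^2(0,\infty)}\le2e^{6n}(2e/C_0)^n\sqrt\Delta\le\sqrt\Delta.$$
The trajectory $y\chi$ starts at $\mathbf x$ and vanishes after time $\Delta$. Integrating (14) along it yields $V(\mathbf x)\le2\Delta=12n^2/r$.

*The bound on $\hat u$ in (17).* Put $R=C_0\rho^2$. For $|s|>R$ we have $|B(s)B(-s)|>1$, so all zeros of $A$ lie in $|s|\le R$.

Let $|\mathbf w(\mathbf x)|\le1$, and let $y^*$ be as in Lemma 4. Since $V$ decreases along $y^*$, we have $|y^*|\le1$. Its Laplace transform is $Y=\beta Q/A$ with $\deg Q<r$, and $|Y(s)|\le1/\mathrm{Re}\,s$ for $\mathrm{Re}\,s>0$.

On $|s-2R|\le R$, this gives $|Q|\le(4R)^r/R$. The maximum principle, applied to $Q(s)/(s-2R)^r$ outside that disc, gives $|Q|\le(16R)^r/R$ on $|s-2R|\le4R$.

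On the circle $|s|=2R$ we have $|A/\beta|\ge R^r$ and $|B/\beta|\le(3R)^r$. Hence $|Y|\le16^r/R$ there. Since $\hat u(\mathbf x)=\big(D^r-B(D)/(2\beta)\big)y^*(0)$, we obtain
$$|\hat u(\mathbf x)|=\Big|\frac1{2\pi i}\oint_{|s|=2R}\Big(s^r-\frac{B(s)}{2\beta}\Big)Y(s)\,ds\Big|\le4(48R)^r.$$
This proves (17). ∎

### D. Additional details for the proof of Theorem 3(iii)

Fix $\mathbf x\in\mathcal K$ and write $V=V(\mathbf x)$. Let $(y,u)$ be a trajectory from $\mathbf x$ with $|y|,|u|\le1$. Its state is bounded by Lemma 2(b). Let $y^*$ be as in Lemma 4, with $u^*=D^ry^*$. Polarizing (14) and integrating gives
$$V=\int_0^\infty(yy^*+uu^*)\,dt\le\int_0^\infty(|y^*|+|u^*|)\,dt.\tag{18}$$

The zeros $s_j$ of $A$ are simple, with $|s_j|=1$ and $\nu_j:=-\mathrm{Re}\,s_j=\sin((2j-1)\pi/2r)$. Hence
$$\tau:=\sum_j\nu_j^{-1}\le Cr\log r,\qquad\sum_j\nu_j^{-3/2}\le Cr^{3/2}.$$
Write the Laplace transform of $y^*$ as $Q/A$. Then $y^*=\sum_jc_je^{s_jt}$ with $c_j=Q(s_j)/A'(s_j)$. Three estimates control $c_j$.

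1. On the imaginary axis, $Q(-s)/A(s)$ has the same modulus as $Q(s)/A(s)$. It is therefore the Laplace transform of a function of $L^2$ norm at most $\sqrt V$. Cauchy–Schwarz at $s=-s_j$ gives $|Q(s_j)|\le|A(-s_j)|\sqrt{V/(2\nu_j)}$.
2. Differentiating $A(s)A(-s)=1+(-1)^rs^{2r}$ gives $|A'(s_j)A(-s_j)|=2r$.
3. Write $-s_j=\nu_j+i\xi$, where $|\xi|\le1$. Then $|A(-s_j)|\le|A(i\xi)|\prod_l(1+\nu_j/\nu_l)\le\sqrt2\,e^{\nu_j\tau}$.

Together they give $|c_j|\le e^{2\nu_j\tau}\sqrt V/(r\sqrt{\nu_j})$. Since $|s_j|=1$,
$$\int_{2\tau}^\infty(|y^*|+|u^*|)\,dt\le\frac{2\sqrt V}r\sum_j\nu_j^{-3/2}\le C\sqrt{rV}.$$
By Cauchy–Schwarz, the integral over $[0,2\tau]$ is at most $2\sqrt{\tau V}$. Substituting both bounds into (18) gives $V\le Cr\log r$. ∎
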